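# Updating random colourings. The threshold for linear recourse.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random graph process inserts $dn/2$ edges on $n$ vertices, one at a time. We ask how many recolourings are needed to keep a $k$-colouring which, at each time, is within total variation distance $o(1)$ of uniform. Fix $k\ge 3$ and $d$. Let $d_{\rm rec}$ be the reconstruction threshold for $k$-colourings of Poisson trees, and set $d^*=\min\{d_{\rm rec},(k-1)^{4/3}\}$. We prove the following, with both bounds holding in probability.

- If $d<d^*$, an online update rule makes $O(n)$ recolourings in total.
- If $d>d^*$, every method makes $\omega(n)$ recolourings, even if it knows all the edges in advance.

For large $k$ we have $d^*=d_{\rm rec}$, so constant amortised cost is possible right up to the reconstruction threshold. This holds although no coupling of two broadcasting processes with different root colours has bounded expected cost once $d\ge k-1$. For $3\le k\le 90$, the value $d^*$ is a transition strictly between $k-1$ and $d_{\rm rec}$.

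For large $d$ and $k\ge d/\ln d$, the rule samples colourings of a random graph of average degree $d$, with error $o(1)$, in $n^{1+3\ln\ln d/\ln d}$ arithmetic operations. The previous exponent was about $3/2$, with a smaller error.

## 1 Introduction

A natural way to sample a colouring of a sparse random graph is to build the graph edge by edge and repair the colouring after each insertion [3, 4]. The classical repair swaps two colours along a Kempe chain. It is cheap while these chains are subcritical, that is, for average degree $d<k-1$. Efthymiou [2] asked for a local update rule that works up to the much larger reconstruction threshold. He proposed to obtain one from couplings of broadcasting processes on trees.

We determine when an update rule can recolour, on average, a bounded number of vertices per edge. For large $k$ the answer is the reconstruction threshold. For small $k$ a different obstruction comes first.

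### 1.1 The model and the update problem

In the *broadcasting process* on a rooted tree, the root gets a uniform colour from $[k]$. Every other vertex gets a uniform colour different from that of its parent. Consider the Galton–Watson tree with Poisson($d$) offspring. We have *non-reconstruction* if the law of the root colour, given the tree and the colours at depth $j$, tends to the uniform law in mean as $j\to\infty$. This property is monotone in $d$, and we denote its threshold by $d_{\rm rec}(k)$. By Gu and Polyanskiy [9] and by Sly [11], respectively,

$$d_{\rm rec}\ge \frac{\ln k}{\ln (k/(k-1))},\qquad d_{\rm rec}\ge k\big(\ln k+\ln\ln k+1-\ln 2-o_k(1)\big). \tag{1}$$

Also $d_{\rm rec}\sim k\ln k$, see [10, 11].

Let $e_1,e_2,\dots$ be the edges of the random graph process on $V=[n]$. Let $G_t$ consist of the first $t$ edges, and set $m=\lceil dn/2\rceil$. We write $\mu_G$ for the uniform distribution on the proper $k$-colourings of $G$.

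**Definition 1.** Random maps $X_0,\dots,X_m\in[k]^V$ *track* the process if

$$\max_{t\le m}\ \mathbb E\,\big\|\mathrm{Law}(X_t\mid e_1,\dots,e_m)-\mu_{G_t}\big\|_{TV}\to0 .$$

The distance is taken to be 1 if $G_t$ is not colourable. The *recourse* is $\mathrm{Rec}=\sum_{t\le m}|\{x: X_t(x)\ne X_{t-1}(x)\}|$.

Our main result concerns the value

$$d^*=\min\{d_{\rm rec}(k),\,(k-1)^{4/3}\}.$$

**Theorem 1.** Fix $k\ge3$ and $d>0$.

(a) If $d<d^*$, there is an online randomised algorithm which tracks the process and for which $\mathrm{Rec}/n$ is bounded in probability.

(b) If $d>d^*$, then $\mathrm{Rec}/n\to\infty$ in probability for every tracking sequence, online or not.

We make no claim at $d=d^*$. The following lemma, proved in Section 7, locates the threshold.

**Lemma 1.** For all $k\ge3$ we have $k-1<d^*<2(k-1)\ln(k-1)$. If $k\le 90$, then $d^*=(k-1)^{4/3}<d_{\rm rec}$. If $k\ge1297$, then $d^*=d_{\rm rec}$.

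The algorithm is also fast. We charge unit cost for an arithmetic operation on real numbers and for drawing a uniform number from $[0,1]$.

**Theorem 2.** Fix $k\ge 3$, $k-1\le d<d^*$ and $\epsilon>0$. Set

$$\alpha=\frac{2\ln(k-1)}{\ln d}-1\in(\tfrac12,1],\qquad \gamma=\frac{1-\alpha^2}{2\alpha}<\frac34 .$$

The algorithm of Theorem 1(a) can be implemented with at most $n^{1+\gamma+\epsilon}$ operations in total.

**Corollary 1.** Fix a sufficiently large $d$ and an integer $k\ge d/\ln d$. There is an algorithm which uses $n^{1+3\ln\ln d/\ln d}$ operations and, with high probability over $G=G(n,m)$, outputs a colouring whose law is within $o(1)$ of $\mu_G$ in total variation.

**Notation.** We write $\theta=1/(k-1)$. For $a,b\in\mathbb R^k$, let $\|a\|$ be the maximum norm and let $\langle a,b\rangle=\frac1k\sum_c a(c)b(c)$. For a map $\sigma\in[k]^V$, set

$$\phi_x(c)=k\mathbf 1\{\sigma_x=c\}-1,\qquad \psi_{uv}=\tfrac{k}{k-1}\mathbf 1\{\sigma_u\ne\sigma_v\}=1-\theta\langle\phi_u,\phi_v\rangle .$$

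The ball of radius $j$ about $x$ is $B(x,j)$, and $B(e,j)=B(u,j)\cup B(v,j)$ for $e=uv$. The letter $C$ denotes a constant, and $L$ denotes a quantity bounded by a fixed power of $\ln n$. Both may change from line to line.

### 1.2 Further motivation: couplings on trees and sampling

Proposition 1 of [2] asserts that, for $k>3d/\ln d$, two broadcasting processes on the $d$-ary tree with different root colours can be coupled so that the expected number of disagreements at depth $j$ decays. This cannot hold when $d\ge k-1$. At each vertex of depth $j$ the two marginals are at distance $\theta^j$, so every coupling has at least $(d\theta)^j$ expected disagreements there. The error is in the lemma of [2] on a stopped random walk, whose expectation equals 1 by optional stopping. We use no result of [2]. Theorem 1 shows that the cheap update rule sought there exists nonetheless.

The closest work is by Galanis and Zhang [7]. For large $d$ and $k\ge d/\ln d$, they sample colourings of $G(n,d/n)$ with error $n^{-\omega(1)}$. Their running time is $n^{3/2+\delta}$ when $d$ is large in terms of $\delta$. Each of their repairs redraws a neighbourhood of roughly $\sqrt n$ vertices. The bias is removed by a final rejection step, and the intermediate colourings need not be uniform. For random regular graphs, see [8], and the annealing algorithm of Galanis, Štefankovič and Zhang [6], which takes time $n^2(\ln n)^{O(1)}$. Dynamic sampling under conditions of uniqueness type was studied by Feng, Vishnoi and Yin [5].

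Three ingredients of our proof appear already in [7]:

- an auxiliary "helper" pair of vertices, which cancels the mean bias of a repair;
- freezing the vertices at which cycles close;
- reducing the error to a fourth moment of a root marginal, supported by moment bounds on Poisson trees (our Lemma 6 is a version of these).

The new parts are the repair of bounded cost, the matching lower bound, uniformity at every time, and a fourth moment bound on the graph that holds up to $d^*$.

### 1.3 A basic description of the update rule

Here is the heuristic. Changing the colour of one root biases the colours at depth $j$ by about $(d\theta^2)^{j/2}$ in total variation. This bias is carried by the colour counts at that depth, and removing it takes about $d^{j/2}$ recolourings. The product is $(d\theta)^j$, which is the obstruction above.

An edge $uv$ does not bias the colour of either endpoint. It only correlates the two colours. Its effect at depth $j$ is therefore the *product* of two one-root biases, namely $(d\theta^2)^j$. It is still enough to adjust the counts on one side. So depth $j$ costs $(d^{3/2}\theta^2)^j$, which is summable exactly when $d<(k-1)^{4/3}$.

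We realise this by moving the bias outwards one level at a time, on the two sides alternately, up to some depth $\ell$. The remaining bias has relative entropy about $(d\theta^2)^{2\ell}$, and we need this to be $o(1/n)$ with $d^\ell\le n$. That is possible under the same condition $d<(k-1)^{4/3}$. Finally, we precede each insertion by the deletion of a random auxiliary edge. This makes the relative entropies of the steps add up, with no further error.

## 2 The update rule

### 2.1 Preliminaries

An online algorithm can be stopped early, so by Lemma 1 we may assume $k-1\le d<d^*$. Fix $d<d_1<D<d^*$ and set $\rho=D\theta^2$. Then

$$D\rho^2=D^3\theta^4<1. \tag{2}$$

Let $\ell$ be the least integer with $\rho^{2\ell}\le 1/(n\ln n)$. By (2), $\ell\le\log_Dn$ for large $n$. Also $1/n\le L\rho^{2j}$ for all $j\le\ell$.

We work with multigraphs and define the region to be recoloured as follows. A *source* is a vertex $z_i$ together with an integer *start* $\tau_i$. The *level* of a vertex $x$ is $\min_i(\tau_i+\mathrm{dist}(z_i,x))$. An *entry* of $x$ is a source placed at $x$, or an edge joining $x$ to a vertex whose level is not larger. A vertex of finite level is *private to source $i$* if it has exactly one entry, and this entry is source $i$ or an edge from a vertex private to source $i$.

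An edge between two private vertices is the unique entry of one of them. Hence the vertices private to source $i$ induce a tree rooted at $z_i$, possibly empty. This tree contains no other source, and no edge joins two such trees. The next fact is immediate from the definitions.

**Observation 1.** Let $x$ be private, with an edge as its entry. Delete this edge and place a new source at $x$ whose start is the level of $x$. Then no level changes, the same vertices are private, and the subtree of $x$ becomes the tree of the new source.

The *block* $A_i^j$ consists of the vertices private to source $i$ at distance less than $j$ from $z_i$. Its *message* is

$$g_i^j=\mu_G\big(\phi_{z_i}\mid \text{the colours outside }A_i^j\big).$$

Thus $g_i^0=\phi_{z_i}$. Given the colours outside all the blocks, different blocks are independent. For $x$ in a block, $g_x$ denotes the message of $x$ computed in its own subtree, ignoring the edge to its parent.

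For a pair $e=uv$ we use the sources $u$ and $v$, both with start 0, in the graph $G$ to which $e$ is to be added. We call $e$ *$j$-tree-like* if $B(e,j)$ induces two disjoint trees, one containing $u$ and one containing $v$. Let $R\le R'$ be integers that tend to infinity sufficiently slowly. We call $e$ *regular* if it is $R$-tree-like, and *special* otherwise.

### 2.2 Inserting and deleting one edge

**The naive move.** Put $\nu_x=(1+g_x)/k$. Given the colours outside $A_u^j$, a uniform colouring of the block is generated from the root downwards. The root has law $\nu_u$, and every other vertex $x$ has law $\nu_x$ conditioned to avoid the colour of its parent.

The kernel $K_u^j$ gives $u$ a fresh colour from $\nu_u$ and then proceeds downwards. If the parent of $x$ has changed from $b$ to $b'$, it updates $x$ by the maximal coupling of $\nu_x(\cdot\mid\ne b)$ and $\nu_x(\cdot\mid\neq b')$, with independent residuals. This is the naive coupling of [2] with a boundary condition. The old and new colourings are exchangeable, so $K_u^j$ is a symmetric matrix. We let $K_u^0$ be the identity.

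Let $y\in\mathbb R^k$ have sum zero and not depend on the colours in $A_u^j$. Define a flow on proper colourings by

$$\Phi_u^j[y](\sigma,\sigma')=\theta\,K_u^j(\sigma,\sigma')\,\big(y(\sigma_u)-y(\sigma'_u)\big)^+ .$$

By symmetry of $K_u^j$, its net outflow at $\sigma$ is

$$\theta\langle\phi_u-g_u^j,\;y\rangle. \tag{3}$$

**Regular pairs.** Set $f_{2j}=\langle g_u^j,g_v^j\rangle$ and $f_{2j+1}=\langle g_u^{j+1},g_v^j\rangle$, and define

$$w_e=1-\theta f_{2\ell}=\mu_G\big(\psi_e\mid\text{the colours outside }A_u^\ell\cup A_v^\ell\big).$$

Consider the network with nodes $(i,\sigma)$, where $0\le i\le2\ell+1$ and $\sigma$ is a proper colouring of $G$. It carries the following flows.

1. For $0\le i\le 2\ell$, a flow $\theta f_i(\sigma)$ from $(i,\sigma)$ to $(i+1,\sigma)$. A negative value means a flow in the opposite direction.
2. A flow 1 from $(2\ell+1,\sigma)$ to $(0,\sigma)$.
3. Within layer $2j+1$, for $0\le j<\ell$, the flow $\Phi_u^{j+1}[g_v^j]$ and the reversal of $\Phi_u^{j}[g_v^j]$.
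4. Within layer $2j+2$, for $0\le j<\ell$, the flow $\Phi_v^{j+1}[g_u^{j+1}]$ and the reversal of $\Phi_v^{j}[g_u^{j+1}]$.

By (3), the flows within layer $i$ have net outflow $\theta(f_{i-1}-f_i)$. Hence flow is conserved in layers $1,\dots,2\ell$. The node $(2\ell+1,\sigma)$ has supply $w_e(\sigma)$, and the node $(0,\sigma)$ has demand $1-\theta f_0=\psi_e(\sigma)$.

The procedure **Insert** starts at $(2\ell+1,\sigma)$. At each node it takes an outgoing arc, or stops, with probability proportional to the flow on the arc or to the demand at the node. The procedure **Delete** starts at $(0,\sigma)$ and does the same in the reversed network. Each returns the colouring at which it stops.

**Special pairs.** Let $A=B(e,R')$ if this ball has at most $\ln\ln n$ vertices, and let $A=\emptyset$ otherwise. Put $w_e=\mu_G(\psi_e\mid\text{the colours outside }A)$. Insert resamples $A$ uniformly subject to $\sigma_u\ne\sigma_v$. Delete resamples $A$ uniformly.

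**Lemma 2.** Insert takes the measure $w_e\mu_G$ to $\psi_e\mu_G$, and Delete takes $\psi_e\mu_G$ to $w_e\mu_G$. For a regular pair and these inputs, the expected number of traversals of an arc is at most its flow divided by the number of colourings of $G$.

**Proof.** For special pairs this is clear. For regular pairs, start the walk from the supply. The expected numbers of visits form the least nonnegative solution of the balance equations of the walk. The total flows through the nodes are a finite solution. So the walk stops almost surely, the bound on traversals holds, and the stopped mass at each node is at most the demand. Total supply equals total demand, so every demand is met. The same argument applies to Delete. □

### 2.3 The rule

A *run* starts with independent uniform colours on $G_0$. Given $G_t$ and its current colouring $\sigma$, it proceeds as follows.

---

**Phase 1.** Choose an auxiliary pair $e'\in V^2$ with probability $\psi_{e'}(\sigma)/n^2$. These probabilities sum to $1-\theta\langle\bar\phi,\bar\phi\rangle\le1$, where $\bar\phi$ is the average of $\phi_x$ over all vertices. With the remaining probability, the run fails.

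**Phase 2.** Apply Delete to $e'$ in $G_t$.

**Phase 3.** Read $e=e_{t+1}$ and apply Insert to $e$ in $G_t$. If $w_e$ vanishes at the current colouring, the run fails instead.

---

The algorithm displays the colouring of its current run. When that run fails, it starts independent new runs on the edges seen so far, until one survives. After $\ln n$ runs it gives up. We will see that the number of runs is bounded in probability.

### 2.4 Validity and cost

For the analysis, let $\mathbf P$ be the law under which the edges are independent uniform elements of $V^2$ and $\sigma$ is an independent uniform element of $[k]^V$. Conditioning on the graph being simple, which has probability bounded away from 0, gives the random graph process. Define the *planted weight* by

$$\hat{\mathbf E}_tF=\mathbf E\Big[F\prod_{i\le t}\psi_{e_i}(\sigma)\Big].$$

Under $\hat{\mathbf P}_t$, given $G_t$, the colouring has law $\mu_{G_t}$. Averaging $\psi_e$ over $e$ gives at most 1. So $\hat{\mathbf P}_t$ has mass at most 1, and the marginal of $G_t$ under $\hat{\mathbf P}_m$ is at most its marginal under $\hat{\mathbf P}_t$.

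**Theorem 3 (Bapst, Coja-Oghlan and Efthymiou [1]).** Let $k\ge3$ and $d\le2(k-1)\ln(k-1)$, and let $Z$ be the number of $k$-colourings of $G(n,m)$. Then $\ln Z-\ln\mathbb EZ$ is bounded in probability.

We have $\mathbb EZ=\Theta(k^n(1-1/k)^m)$. The density of the graph under $\hat{\mathbf P}_m$ with respect to $\mathbf P$ is $Z/(k^n(1-1/k)^m)$. Hence, for each $\eta>0$ there is $C_\eta$ such that, for large $n$,

$$\Pr(\mathcal B)\le C_\eta\hat{\mathbf P}_m(\mathcal B)+\eta . \tag{4}$$

Here $\mathcal B$ is any event about the edges and the colouring. On the left, the edges come from the random graph process and $\sigma\sim\mu_{G_m}$.

In the next three propositions, $e$ is an independent uniform pair, and the bounds are uniform in $t\le m$. Write $\mathrm{Ent}(w)=\mu_G(w\ln w)-\mu_G(w)\ln\mu_G(w)$.

**Proposition 1.** If $R$ and $R'$ are suitably chosen, then $\hat{\mathbf E}_t\,\mathrm{Ent}(w_e)=o(1/n)$.

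**Proposition 2.** With input weight $w_e\hat{\mathbf P}_t$ for Insert and $\psi_e\hat{\mathbf P}_t$ for Delete, the expected number of recolourings is $O(1)$.

**Proposition 3.** Let $\epsilon>0$ and take $D$ close enough to $d$. With the same inputs, both procedures can be simulated with $n^{\gamma+\epsilon/2}$ expected operations. The simulation deviates from them with probability $O(n^{-2})$.

**Proof of Theorem 1(a) and Theorem 2.** We compare two experiments. Each generates the edges together with one run.

In experiment $Q$, the edge $e_{t+1}$ equals $e$ with probability proportional to $p_e=\mu_{G_t}(\psi_e)=\mu_{G_t}(w_e)$. If $G_t$ is not colourable, the edge is uniform. The edges do not depend on the run. So, given the edges, the run has its true law.

In experiment $P$, if the run is alive after Phase 2 with colouring $\sigma$, then $e_{t+1}$ equals $e$ with probability proportional to $w_e(\sigma)$. Once the run has failed, the edges are drawn as in $Q$.

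We claim that

$$P(\text{alive at time }t,\ G_t=G,\ \text{colouring }\sigma)=\hat{\mathbf P}_t(G,\sigma). \tag{5}$$

This holds for $t=0$. Assume it for $t$, and let a bar denote an average over $e\in V^2$. After Phase 1, the weight of $(G,e',\sigma)$ is $\hat{\mathbf P}_t\psi_{e'}/n^2$. By Lemma 2, Phase 2 turns it into $\hat{\mathbf P}_tw_{e'}/n^2$. Forgetting $e'$ leaves $\hat{\mathbf P}_t\bar w$. Drawing $e$ gives $\hat{\mathbf P}_tw_e/n^2$, and Phase 3 gives $\hat{\mathbf P}_t\psi_e/n^2=\hat{\mathbf P}_{t+1}$. This proves (5).

The two experiments differ only in the choice of the edges. By the chain rule, for the laws of the entire histories,

$$\mathrm{KL}(P\|Q)=\sum_{t<m}\hat{\mathbf E}_t\Big[w_e\ln\frac{w_e/\bar w}{p_e/\bar p}\Big]=\sum_{t<m}\hat{\mathbf E}_t\big[\mathrm{Ent}(w_e)-\mathrm{Ent}(\bar w)\big].$$

This is $o(1)$ by Proposition 1. Pinsker's inequality gives $\delta_n:=\|P-Q\|_{TV}\to0$. We draw three conclusions.

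*Accuracy.* Given the edges, let $a_t$ be the sub-probability law of the colouring of a run at time $t$, and let $|a_t|$ be its mass. By (5),

$$\sum_G\big\|\hat{\mathbf P}_t(G,\cdot)-Q(G)a_t\big\|_1\le2\delta_n .$$

Normalising both measures gives $\hat{\mathbf E}_t\|\mu_{G_t}-a_t/|a_t|\|_{TV}\le2\delta_n$. By (4), this distance tends to 0 in mean in the random graph process, uniformly in $t\le m$.

*Survival.* By (5), the set of edge sequences with $|a_m|\le\eta$ has $\hat{\mathbf P}_m$-weight at most $\eta+\delta_n$. By (4), $1/|a_m|$ is bounded in probability, and so is the number of runs. Given the edges, $X_t$ is the colouring of the first run alive at time $t$. Unless the algorithm gives up, it has law $a_t/|a_t|$. Thus the algorithm tracks the process.

*Cost.* Let $\mathcal E$ be an event about a run. Let $\mathcal B$ be the set of edge sequences given which $\mathcal E$ has probability at least $\eta$. Then

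$$\hat{\mathbf P}_m(\mathcal B)\le P(\mathcal B)\le Q(\mathcal B)+\delta_n\le (P(\mathcal E)+\delta_n)/\eta+\delta_n . \tag{6}$$

Under $P$, the inputs to Insert and Delete are those of Propositions 2 and 3. So a run makes $O(n)$ recolourings in expectation under $P$. By Markov's inequality, (6) and (4), its number of recolourings divided by $n$ is bounded in probability in the random graph process. Each change of run costs at most $n$ further recolourings. This proves Theorem 1(a).

For Theorem 2, use the simulation of Proposition 3, which does not test whether $w_e=0$. Declare a run failed after $n^{1+\gamma+2\epsilon/3}$ operations. Phase 1 takes constant expected time if the sizes of the colour classes are stored. The event that these changes affect a run has $P$-probability $o(1)$. By (6) and (4), with high probability they affect none of the runs that are used. □

## 3 Proof of Proposition 1

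### 3.1 Auxiliary estimates

We need a class of models that is closed under cutting off a neighbourhood. A *system* has $n'\le n$ vertices, $t\le m$ edges and $s$ sources with given starts. Some sources may have a *prescribed colour* $c_i$. Under $\mathbf P$, the edges, the colours and the positions of the sources are independent and uniform. We set

$$\hat{\mathbf E}F=\mathbf E\Big[F\prod_e\psi_e\prod_{i\text{ prescribed}}k\mathbf 1\{\sigma_{z_i}=c_i\}\Big].$$

We always assume that $s$ and $n-n'$ are at most $\ln^5n$. The *basic system* has $n$ vertices and the two unprescribed sources $u,v$, with start 0.

A block contains no source other than its own. So the blocks of unprescribed sources are still uniformly coloured under $\hat{\mathbf P}$, given everything else. Let $\mathcal G$ be the event that all degrees are at most $\ln^2n$, and that $|B(x,j)|\le D^j\ln^2n$ for all $x$ and $j$.

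The following four lemmas are proved in Section 7.

**Lemma 3.** Every system has the following properties.

(a) $\hat{\mathbf P}$ has mass at most 2, $\hat{\mathbf E}\|\bar\phi\|^4=O(n^{-2})$, and $\hat{\mathbf P}(\mathcal G^c)=O(n^{-10})$.

(b) An unprescribed source is within distance $j$ of another given source with weight at most $CD^j/n$. Its ball of radius $j$ contains a cycle with weight at most $CD^{2j}/n$. The same bounds hold under $\mathbf P$.

(c) In the basic system, fix $j$ and $\eta>0$. For large $M$, the event that $e$ is not $j$-tree-like and more than $M$ edges meet $B(e,j)$ has weight at most $\eta/n$.

Let $I$ be the set of vertices at distance less than $h$ from one or two unprescribed sources, called the roots. Let $T$ be the rooted multigraph formed by the edges that meet $I$, where each edge leaving $I$ ends in a new leaf of its own. Let $y_1,\dots,y_N$ be the actual outer endpoints of these edges.

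Condition on $I$, on these edges apart from their outer endpoints, and on the other sources avoiding $I$. Under $\mathbf P$, the $y_a$, the other sources and the other edges are then independent and uniform outside $I$. They form the *cut system*, in which the $y_a$ are new unprescribed sources. We denote its weight by $\hat{\mathbf E}'$.

**Lemma 4.** (a) Let $T$ be a forest with one tree per root and at most $\sqrt n$ edges. Its probability under $\mathbf P$ is at most $C$ times its probability for independent Poisson trees of mean $2t/n'\le d_1$, truncated at depth $h$. If $\xi$ is the broadcast on $T$, the average of $\prod_{e\in T}\psi_e$ over the colours of $I$ is

$$\mathbb E_\xi\prod_ak\mathbf 1\{\sigma_{y_a}=\xi_a\}.$$

(b) In the basic system, let $F\ge0$ be a function of the coloured ball $B(e,j)$. Then

$$\hat{\mathbf E}\big[F;\ e\text{ is $j$-tree-like},\ |B(e,j)|\le\sqrt n\big]$$

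is at most $C$ times the mean of $F$ for two independent broadcasts on these Poisson trees.

**Lemma 5.** Let $\xi$ be the broadcast on a rooted tree with $N$ vertices at depth $h$, and let $\xi_1,\dots,\xi_N$ be their colours. Let $g_1,\dots,g_N$ be vectors with sum zero and entries at least $-1$. Put

$$\mathcal Z=\mathbb E\prod_a(1+g_a(\xi_a)),\qquad g=\frac1{\mathcal Z}\,\mathbb E\Big[\phi_{\rm root}\prod_a(1+g_a(\xi_a))\Big],\qquad \Pi=\sum_{a\ne b}\|g_a\|\|g_b\|,$$

with $g=0$ if $\mathcal Z=0$. Then

$$\|g\|\le2\theta^h\Big\|\sum_ag_a\Big\|+4k\Pi,\qquad \mathcal Z\|g\|^4\le C\theta^{4h}\Big\|\sum_ag_a\Big\|^4+Ck^N\Pi^4 .$$

If the $g_a$ are the messages of the vertices at depth $h$, then $g$ is the message of the root.

**Lemma 6.** On a Poisson tree of mean at most $d_1$, let $g^j$ be the conditional mean of $\phi_{\rm root}$ given the tree and the colours at depth $j$. For each $p\ge2$ we have $\mathbb E\|g^j\|^p\le C_p\rho^{pj/2}$.

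### 3.2 The fourth moment on the graph

Blocks of depth $\ell$ are far too large for a direct comparison with a tree. The next proposition shows that the bound of Lemma 6 survives, up to a term caused by short cycles and nearby sources.

**Proposition 4.** (a) Consider a system in which $s$ and $n-n'$ are at most $\ln^3n$, and source 1 is unprescribed and has start 0. Put $S=\sum_iD^{\max(0,-\tau_i)}$. For $j\le\log_Dn$,

$$\hat{\mathbf E}\|g_1^j\|^4\le C_1(\rho^{2j}+S/n).$$

(b) For each $\eta>0$ there is a constant $R$ such that, in the basic system and for large $n$,

$$\hat{\mathbf E}\big[\|g_u^\ell\|^4;\ e\text{ is $R$-tree-like}\big]\le\eta/n .$$

**Proof.** We prove (a) by induction on $j$, for all systems in which $s$ and $n-n'$ are at most $2(1+\log_Dn-j)\ln^3n$. Let $h$ and $r$ be constants to be chosen. Below, $C$ does not depend on $h$, $r$ or $C_1$. The case $j<h+r$ holds if $C_1$ is large, so let $j\ge h+r$.

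Let $\mathcal T$ be the event that $B(z_1,h+r)$ has at most $\ln^3n$ vertices, all private to source 1. If $\mathcal T$ fails on $\mathcal G$, then this ball contains a cycle, or some other source $i$ is within distance $2(h+r)+1+\max(0,-\tau_i)$ of $z_1$. By Lemma 3,

$$\hat{\mathbf P}(\mathcal T^c)\le C_{h,r}S/n. \tag{7}$$

On $\mathcal T$, cut off $I=B(z_1,h-1)$. Give the new sources start 0, and decrease the other starts by $h$. Let $g_a$ be the message of depth $j-h$ of $y_a$ in the cut system. By Observation 1, $g_1^j$ is the vector $g$ of Lemma 5.

Average first over the colours of $I$, using Lemma 4(a), and then over the colours in the blocks of the $y_a$. This produces the factor $\mathcal Z$. Hence

$$\hat{\mathbf E}[\|g_1^j\|^4;\mathcal T]\le C\,\mathbb E_T\,\hat{\mathbf E}'[\mathcal Z\|g\|^4;\mathcal T']. \tag{8}$$

Here $T$ is a Poisson tree of depth $h$, restricted to at most $\ln^3n$ vertices. The event $\mathcal T'$ says that each $B(y_a,r)$ has at most $\ln^3n$ vertices, all private to $y_a$. The induction hypothesis gives

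$$\hat{\mathbf E}'\|g_a\|^4\le\kappa:=C_1\big(\rho^{2(j-h)}+(D^hS+N)/n\big).$$

We now bound the two terms from Lemma 5.

*The linear term.* For real numbers $x_a$, Newton's identities and Young's inequality give

$$\Big(\sum_ax_a\Big)^4\le2\sum_{a_1,\dots,a_4\text{ distinct}}x_{a_1}x_{a_2}x_{a_3}x_{a_4}+C\Big(\sum_ax_a^2\Big)^2 .$$

Take $x_a=g_a(c)$. The blocks are conditionally independent, and the $y_a$ are independent uniform vertices. So, for distinct indices,

$$\hat{\mathbf E}'\prod_{i=1}^4g_{a_i}(c)=\hat{\mathbf E}'\prod_{i=1}^4\phi_{y_{a_i}}(c)=\hat{\mathbf E}'\bar\phi(c)^4=O(n^{-2}).$$

These equalities are exact, however many cycles meet the blocks. It follows that

$$\hat{\mathbf E}'\Big\|\sum_ag_a\Big\|^4\le CN^2\kappa+CN^4n^{-2}. \tag{9}$$

*The nonlinear term.* Fix $a\ne b$. Given the colours outside the block of $y_b$, the vector $g_a$ is determined, and $g_b$ is the conditional mean of the depth-$r$ message $g_b^r$. By Jensen's inequality, we may replace $g_b$ by $g_b^r$ in $\hat{\mathbf E}'[\|g_a\|^4\|g_b\|^4;\mathcal T']$.

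Now cut off $B(y_b,r-1)$. This gives a tree $T_b$ and $N_b$ further sources, with start $r$. By Observation 1, $g_a$ does not change. On $\mathcal T'$, the vector $g_b^r$ is the tree message determined by $T_b$ and the colours of the further sources. By Lemma 4(a), the effect of the removed edges is to prescribe these colours according to a broadcast $\xi$ on $T_b$.

For fixed $T_b$ and $\xi$, the induction hypothesis applies to $g_a$ in the resulting system. Therefore

$$\hat{\mathbf E}'[\|g_a\|^4\|g_b\|^4;\mathcal T']\le C\,\mathbb E_{T_b,\xi}\big[\|g^r\|^4(\kappa+C_1N_b/n)\big]\le C(D\rho^2)^r\kappa. \tag{10}$$

The last step uses Cauchy–Schwarz, Lemma 6 with $p=8$, and $\mathbb EN_b^2\le CD^{2r}$. The two cuts remove at most $2\ln^3n$ vertices and add at most $2\ln^3 n$ sources, as the induction requires.

*Closing the induction.* We have $\Pi^4\le N^6\sum_{a\ne b}\|g_a\|^4\|g_b\|^4$. For a Poisson tree of depth $h$, we have $\mathbb EN^i\le Cd_1^{ih}$ for $i=2,3$, and $N$ has all exponential moments. Combining Lemma 5 with (8), (9), (10) and (2) gives

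$$\hat{\mathbf E}[\|g_1^j\|^4;\mathcal T]\le C_1\Big(C(d_1/D)^{2h}+C_h(D\rho^2)^r\Big)\big(\rho^{2j}+S/n\big)+C_hn^{-2}. \tag{11}$$

Choose $h$, and then $r$, so that the large bracket is at most $1/2$. Then choose $C_1$ large enough to absorb (7) and the last term. This proves (a).

For (b), keep $C_1$ fixed and apply (11) with $j=\ell$ and $S=2$. Choose new values of $h$ and $r$ that make the bracket as small as needed, and set $R=h+r$. On $\mathcal G$, an $R$-tree-like pair satisfies $\mathcal T$. Since $\rho^{2\ell}\le1/n$, part (b) follows. □

### 3.3 The entropy bound

For $w\ge0$ and any constant $q>0$,

$$\mathrm{Ent}(w)\le\mu_G\big(w\ln(w/q)-w+q\big)\le\mu_G\big((w-q)^2\big)/q. \tag{12}$$

Fix $\eta>0$ and take $R$ from Proposition 4(b). For regular pairs, use $q=1$ and $(w_e-1)^2\le\|g_u^\ell\|^4+\|g_v^\ell\|^4$. Their contribution is at most $2\eta/n$.

For special pairs, let $I=B(e,R)$, with multigraph $T$ as in Section 3.1. Always $\mathrm{Ent}(w_e)\le C$. By Lemma 3(c), we may assume that $T$ has at most $M$ edges, for a constant $M$, and that $|B(e,R')|\le\ln\ln n$. The pairs excluded in this way contribute at most $C\eta/n$.

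Put $j=R'-R-1$. Let $g_a$ be the depth-$j$ messages of the cut system, with all starts 0. Let $\tilde w$ be the conditional mean of $\psi_e$ given the colours outside $I$ and the blocks of the $y_a$. These sets lie in $B(e,R')$, so $\mathrm{Ent}(w_e)\le\mathrm{Ent}(\tilde w)$ by Jensen's inequality. If $\xi$ is a uniform colouring of $T$, then

$$\tilde w=\frac{\mathbb E_\xi\big[\psi_e(\xi)\prod_a(1+g_a(\xi_a))\big]}{\mathbb E_\xi\prod_a(1+g_a(\xi_a))}.$$

Thus $|\tilde w-p_T|\le C\sum_a\|g_a\|$, where $p_T=\mathbb E_\xi\psi_e$.

Apply (12) with $q=p_T+\delta$. Being special is determined by $T$, and has $\mathbf P$-probability at most $C_R/n$. Also $\prod_{e\in T}\psi_e\le2^M$. By Proposition 4(a) in the cut system, the remaining special pairs contribute at most

$$\frac{C_{R,M}}n\Big(\frac{\rho^j+n^{-1/2}}{\delta}+\delta\Big).$$

This is at most $\eta/n$ if $\delta$ is small and then $R'$ is large.

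So for each $\eta$ there are constants $R,R'$ with $\hat{\mathbf E}_t\mathrm{Ent}(w_e)\le C\eta/n$ for large $n$. Letting $\eta$ tend to 0 slowly, and keeping $R'\le\ln\ln\ln n$, proves the proposition. □

## 4 Proof of Proposition 2

Special pairs contribute at most $CD^{2R}\ln\ln n/n=o(1)$. Consider regular pairs.

By (2), we can fix $\theta_1\in(\theta,1)$ such that

$$\lambda:=D\theta_1\sqrt\rho<1 .$$

The distance between $\nu_x(\cdot\mid\ne b)$ and $\nu_x(\cdot\mid\ne b')$ is

$$\max\Big\{\frac{\nu_x(b)}{1-\nu_x(b')},\ \frac{\nu_x(b')}{1-\nu_x(b)}\Big\}.$$

This is at most $\theta_1$ when $\|g_x\|\le\epsilon_0$, for a suitable constant $\epsilon_0>0$. Call $x$ *bad* if $\|g_x\|>\epsilon_0$.

Fix the colours outside $A_u^j$, and apply $K_u^j$ to a uniform colouring of the block. We bound the expected number of changes by splitting each path from $u$ at its first bad vertex below $u$. The resulting bound is

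$$W_u^j=\sum_{i<j}\theta_1^{\,i}n_i+\sum_{1\le i<j}\theta_1^{\,i-1}\sum_{x\text{ bad at depth }i}|T_x|. \tag{13}$$

Here $n_i$ is the number of vertices of the block at depth $i$, and $T_x$ is the subtree of $x$.

We have $\Phi_u^j[y]\le2\|y\|K_u^j$. By Lemma 2 and the symmetry between $u$ and $v$, it suffices to show that

$$\sum_{j\le\ell}\ \sum_{j'\le \ell,\ |j'-j|\le1}\hat{\mathbf E}\big[\|g_v^{j'}\|\,W_u^j\big]=O(1). \tag{14}$$

By Lemma 3(a), we may restrict to $\mathcal G$.

**Depths $j\le\frac1{10}\log_Dn$.** Pairs that are not $(j+1)$-tree-like contribute at most $LD^{3j}/n$, which sums to $o(1)$. For the other pairs, Lemma 4(b) reduces the estimate to two independent Poisson trees.

On a Poisson tree of depth $h$, Cauchy–Schwarz and Lemma 6 give

$$\mathbb E[\,|T|;\ \text{the root is bad}]\le C_pD^h\rho^{ph/4}\le C$$

for large $p$. Since $D\theta_1>1$, (13) gives $\mathbb EW_u^j\le C(D\theta_1)^j$. Also $\mathbb E\|g_v^{j'}\|\le C\rho^{j/2}$. So the term of depth $j$ in (14) is at most $C\lambda^j$.

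**Depths $j>\frac1{10}\log_Dn$.** Let $b_i$ be the number of bad vertices at depth $i\ge1$. We count such vertices $x$ by the edge $px$ to their parent. There are at most $2m$ choices for the index and orientation of this edge.

Delete the edge, whose weight is at most 2. By Observation 1, $g_x$ is the depth-$(j-i)$ message in the system where $x$ has start 0 and $u,v$ have start $-i$. The uniform vertex $p$ is independent of this system, and it must lie in $B(u,i-1)$. Proposition 4(a) and Markov's inequality give

$$\hat{\mathbf E}[b_i;\mathcal G]\le LD^i\big(\rho^{2(j-i)}+D^i/n\big)\le LD^i\rho^{2(j-i)}.$$

The last step uses $1/n\le L\rho^{2j}$ and (2).

On $\mathcal G$ we have $b_i\le n_i\le LD^i$ and $|T_x|\le LD^{j-i}$. Also $\hat{\mathbf E}\|g_v^{j'}\|^4\le L\rho^{2j}$. Hölder's inequality with exponents 4 and $4/3$ gives

$$\hat{\mathbf E}\big[\|g_v^{j'}\|W_u^j;\mathcal G\big]\le L\rho^{j/2}D^j\Big(\theta_1^{\,j}+\sum_{i<j}\theta_1^{\,i}\rho^{3(j-i)/2}\Big)\le L\lambda^j .$$

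Here we used $\rho^{3/2}<\theta$, which is (2) again. These terms sum to $o(1)$, and (14) follows. □

## 5 Proof of Proposition 3

We may restrict to $\mathcal G$. Indeed, each step of the walk takes $O(n^3)$ operations in any case, and the flow per colouring is $O(\ell)$. Recognising and treating a special pair takes $L$ operations. Write $\rho=D^{-\alpha'}$. Then $\frac12<\alpha'<1$ and $D^\ell=n^{1/(2\alpha')+o(1)}$.

**The layers $0,\dots,2\ell$.** When the walk first needs depth $j$, we compute and store all the messages of $A_u^j$ and $A_v^j$. This takes $LD^j$ operations. A vertex at depth $i$ affects only the stored messages for the blocks of depth $i$, and only those on its path to the root. So each recolouring, and each step of the walk, takes $L$ operations. The expected numbers of both are at most $L$.

To reach depth $j$ from below, the walk must cross an arc of flow $\theta|f_{2j-2}|$. By Lemma 2 and Proposition 4(a), this has probability at most $L\rho^j$. The expected cost is therefore at most $L(D\rho)^\ell$.

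**The top layer.** At $(2\ell+1,\sigma)$, both procedures toss a coin to decide whether to move to layer $2\ell$. Its bias is at most $|f_{2\ell}|$, and the flow through the node is at most 2. Computing $f_{2\ell}$ at every toss would be too slow, so we proceed lazily.

Fix a small $\delta>0$. Draw $U$ uniformly from $[0,1]$; the true outcome is heads if $U$ is less than the bias. Let $j$ be least with $n^\delta\rho^j\le U$. If $j\le\ell$, explore $B(e,j)$. If the pair is $j$-tree-like and this ball has at most $\sqrt n$ vertices, return tails. In all other cases, compute all the messages and toss the coin exactly.

An error requires $|f_{2\ell}|>n^\delta\rho^j$ for a pair that passed this test. Now $f_{2\ell}$ is a conditional mean of $f_{2j}$. By Jensen's inequality, Lemma 4(b) and Lemma 6, its $p$-th absolute moment on these pairs is at most $C_p\rho^{pj}$. So the error probability is at most $C_p\ell n^{-\delta p}$, which is $O(n^{-2})$ for large $p$.

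An index $j$ or larger is drawn with probability at most $n^\delta\rho^{j-1}$. By Lemma 3, the test at depth $j$ fails with weight at most $L\min\{1,D^{2j}/n\}$. The expected cost of a toss is thus at most

$$Ln^\delta D^\ell\Big(\rho^\ell+\sum_{j\le\ell}\rho^j\min\{1,D^{2j}/n\}\Big).$$

We have $\rho^\ell\le n^{-\alpha'/2}$, and each term of the sum is at most $\rho^j(D^{2j}/n)^{\alpha'/2}=n^{-\alpha'/2}$. So the total expected cost is at most

$$n^{1/(2\alpha')-\alpha'/2+\delta+o(1)}.$$

As $D\downarrow d$ and $\delta\downarrow0$, the exponent tends to $\gamma$. □

## 6 Proof of Theorem 1(b)

By Lemma 1 we can choose

$$d^*<d_2<d_3<\min\{d,\ 2(k-1)\ln(k-1),\ (k-1)^2\}.$$

We first find a local statistic that an edge shifts by a large amount.

**Lemma 7.** For every $M$ there is a depth $h$ with the following property. For $d'\in[d_2,d_3]$, take independent broadcasts on two Poisson($d'$) trees of depth $h$, with roots $u$ and $v$. There is a function $F$ of the coloured trees such that:

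- $|F|\le C_M$;
- for fixed trees, $F$ is 1-Lipschitz in the Hamming distance between proper colourings;
- $\mathbb E[\psi_{uv}F]-\mathbb EF\ge M$.

**Proof.** Suppose first that $d_2>d_{\rm rec}$. Put $F=\sum_{j=1}^h\mathbf 1\{f_{2j}<0\}$, where $f_{2j}=\langle g_u^j,g_v^j\rangle$. The $j$-th term depends only on the colours at depth $j$, so $F$ is 1-Lipschitz. Since $\mathbb Ef_{2j}=0$, this term contributes

$$-\theta\,\mathbb E[f_{2j};f_{2j}<0]=\frac\theta2\,\mathbb E|f_{2j}|\ge\frac{\theta}{2k}\,\mathbb Ef_{2j}^2\ge\frac\theta{2k^2}\big(\mathbb E\,g_u^j(1)^2\big)^2 .$$

By reconstruction, this is bounded below uniformly in $j$ and $d'\ge d_2$. So a large $h$ works.

Otherwise $d_2>(k-1)^{4/3}$. Take $h$ even. Let $Y_u$ be the sum of $\phi_x(1)$ over the vertices at depth $h$ below $u$, and define $Y_v$ likewise. Since $d'\theta^2<1$,

$$\mathbb EY_u^2=(k-1)\,d'^{\,h}\sum_{i=0}^h(d'\theta^2)^i\le Cd'^{\,h}.$$

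Let $\chi$ denote truncation to $[-b,b]$, where $b=Kd'^{\,h/2}$ and $K$ is a large constant. Put

$$F=-\chi(Y_u)\chi(Y_v)/(kb).$$

This function is 1-Lipschitz. By independence of the two trees,

$$\mathbb E[\psi_{uv}F]-\mathbb EF=\frac\theta{kb}\langle\zeta,\zeta\rangle,\qquad \zeta(c)=\mathbb E[\chi(Y_u)\mid\sigma_u=c]-\mathbb E\chi(Y_u).$$

Couple the root colours 1 and 2 by swapping these colours on the Kempe chain of $u$. Let $Y^{(1)}$ and $Y^{(2)}$ be the two values of $Y_u$. As $h$ is even, $Y^{(1)}-Y^{(2)}=kJ$, where $J$ is generation $h$ of a Poisson branching process of mean $d'\theta>1$. We have $\mathbb EJ=(d'\theta)^h$ and $\mathbb EJ^2\le C(d'\theta)^{2h}$.

Since $\chi$ is monotone, Cauchy–Schwarz and Chebyshev's inequality give

$$\zeta(1)-\zeta(2)\ge k\,\mathbb E\big[J;\ |Y^{(1)}|,|Y^{(2)}|\le b\big]\ge k(1-C/K)(d'\theta)^h .$$

For large $K$, the shift of $F$ is therefore at least a positive constant times $(d'^{\,3/2}\theta^2)^h$. This tends to infinity with $h$, uniformly in $d'\ge d_2$. □

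Fix $M$, take $h$ from Lemma 7, and let $\eta>0$ be small. Divide the times from $d_2n/2$ to $d_3n/2$ into windows of length about $\eta n$. Consider one window $[t,t+s]$, with $t=\lceil d'n/2\rceil$.

Call an edge $e$ of the window *isolated* if it is $h$-tree-like in $G_t$, and its ball $B(e,h)$ in $G_t$ is disjoint from the balls of the other edges of the window. Let $\mathcal F(\sigma)$ be the sum of $F$ over the balls of the isolated edges. These balls are disjoint, so $\mathcal F$ is 1-Lipschitz on the colourings of $G_t$.

Consider first the weight $\hat{\mathbf P}_t$, with independent uniform window edges, and second the weight $\hat{\mathbf P}_{t+s}$. In both cases we may condition on a nearly balanced $\sigma$, after which the edges are independent. The coloured ball of a window edge converges in law to the two broadcasts of Lemma 7. In the second case this law is weighted by $\psi_{uv}$.

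Neighbourhoods of bounded radius of two different window edges are asymptotically independent. Hence Chebyshev's inequality applies to the sum of $F$ over the tree-like window edges. It also applies to the number of edges that are not isolated, whose mean is at most $C_h\eta s$. So, if $\eta$ is small in terms of $M$, the following hold outside weight $o(1)$:

$$\mathcal F\le s(\mathbb EF+1)\ \text{ in the first case},\qquad \mathcal F\ge s(\mathbb EF+M-1)\ \text{ in the second}.$$

Apply (4) at the times $t$ and $t+s$. In the random graph process, these bounds hold with high probability for $\sigma\sim\mu_{G_t}$ and $\sigma\sim\mu_{G_{t+s}}$, respectively. By Definition 1, they hold with high probability for $X_t$ and $X_{t+s}$. These colourings then differ in at least $(M-2)s$ vertices.

There are boundedly many windows. Thus, with high probability, $\mathrm{Rec}\ge(M-2)(d_3-d_2)n/4$. Since $M$ is arbitrary, the theorem follows. □

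## 7 Rest of the proofs

### 7.1 Proofs of Lemma 1 and Corollary 1

Put $x=k-1$. By (1), $d_{\rm rec}>x\ln k>x$. The first bound in (1) exceeds $x^{4/3}$ for $k=3,4$ by direct evaluation. It does so for $5\le k\le90$ because $\ln k>x^{1/3}$ in that range. For $2\le x\le1296$ we have $x^{1/3}<2\ln x$, and hence $d^*<2x\ln x$.

For $x\ge1296$ we use the freezing argument of [10]. Take $d=\frac32x\ln x$, and let $p_h$ be the probability that depth $h$ determines the root colour. The root is determined if each other colour appears on a determined child. So $p_h\ge5/6$ implies

$$p_{h+1}\ge(1-e^{-dp_h/x})^x\ge1-x^{-1/4}\ge5/6 .$$

Since $p_0=1$, we get $d_{\rm rec}\le\frac32x\ln x<x^{4/3}$. This proves Lemma 1.

For Corollary 1, order the edges at random and output $X_m$. By the second bound in (1), $d<d^*$ whenever $d$ is large and $k\ge d/\ln d$. If $k-1\le d$, then $\gamma\le(2+o_d(1))\ln\ln d/\ln d$. If $k-1>d$, apply Theorem 2 with $k-1$ in place of $d$, so that $\gamma=0$, and stop at time $m$. □

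### 7.2 Proof of Lemma 3

Averaging the weight over an edge gives a factor at most 1. Averaging it over a prescribed source gives $1+\bar\phi(c_i)$. So the weight of $\sigma$ is at most $(1+\|\bar\phi\|)^s$. Hoeffding's inequality gives the first two claims of (a). It also shows that $\|\bar\phi\|>n^{-1/3}$ has weight $O(n^{-10})$.

Condition on a colouring with $\|\bar\phi\|\le n^{-1/3}$. The edges are then independent uniform bichromatic pairs. Except with probability $e^{-\Omega(n)}$, the graph is contained in a multigraph with independent Poisson multiplicities. This multigraph has rate $O(1/n)$ for each pair and total rate at most $d_1$ at each vertex. The same containment holds under $\mathbf P$.

In the Poisson multigraph, the size $b$ of a ball of radius $j$ is dominated by the size of a Poisson($d_1$) tree of depth $j$. Since $d_1>1$, we have $\mathbb E\exp(cb/d_1^{\,j})\le C$ for some $c>0$, uniformly in $j$. This gives the bound on $\mathcal G^c$ and the first claim of (b).

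Given the breadth-first forest of a ball with $b$ vertices, the number of further edges inside the ball is dominated by a Poisson variable of mean $Cb^2/n$. This gives the second claim of (b).

For (c), apply the same fact to $B(e,j+1)$. Two further edges occur with probability $O_j(n^{-2})$. Otherwise the event requires $b\ge M/2$, together with one further edge or $u=v$. This has probability at most $C\,\mathbb E[b^2;b\ge M/2]/n$. □

### 7.3 Proof of Lemma 4

Order the children of each vertex by the indices of their edges. Suppose that $T$ has $q$ edges, that $|I|=i$, and that $x\in I$ has $q_x$ children. Counting the choices of indices, orientations and endpoints, the probability of $T$ is at most

$$\frac{t^q}{\prod_xq_x!}\Big(\frac2{n'}\Big)^q\Big(1-\frac i{n'}\Big)^{2(t-q)}\le e^{2iq/n'}\prod_{x\in I}e^{-2t/n'}\frac{(2t/n')^{q_x}}{q_x!}.$$

The first factor on the right is bounded, because $i\le q+2$ and $q\le\sqrt n$.

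On a forest, weighting independent uniform colours by $\prod_e\psi_e$ gives exactly the broadcast. This proves (a). For (b), take $h=j$ and average first over the edges that avoid $I$. Each contributes a factor at most 1. □

### 7.4 Proof of Lemma 5

Always $\|g\|\le k$ and $\mathcal Z\le k^N$. So both claims hold if $\Pi>1/4$.

Let $\Pi\le1/4$. Put $t_a=\|g_a\|$ and assume that $t_1$ is the largest. Then $(\sum_{a\ge2}t_a)^2\le\Pi$. Consequently,

$$\prod_a(1+t_a)-1-\sum_at_a\le\frac\Pi2\exp\Big(\sum_{a\ge2}t_a\Big)\le\Pi .$$

Expand the products in the definitions of $\mathcal Z$ and $g$. We have $\mathbb Eg_a(\xi_a)=0$ and $\mathbb E[\phi_{\rm root}\,g_a(\xi_a)]=(-\theta)^hg_a$. Hence

$$|\mathcal Z-1|\le\Pi,\qquad \Big\|\mathcal Zg-(-\theta)^h\sum_ag_a\Big\|\le k\Pi .$$

Both claims follow. □

### 7.5 Proof of Lemma 6

A Poisson tree of smaller mean is obtained by thinning. So, by Jensen's inequality, we may assume that the mean is $d_1$. Put $x_j=(\mathbb E\|g^j\|^p)^{1/p}$. Since $d_1<d_{\rm rec}$, we have $x_j\to0$.

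Condition on the first $h$ levels and their colours. The depth-$j$ messages $g_a$ of the $N$ vertices at depth $h$ are independent. By colour symmetry, each $\|g_a\|$ has the law of $\|g^j\|$. By Bayes' formula,

$$\big|\mathbb E[g_a(c)\mid\xi_a=c']\big|=\big|\mathbb E[g^j(c)(1+g^j(c'))]\big|\le x_j^2 .$$

By the Marcinkiewicz–Zygmund inequality, the conditional $L^p$ norm of $\|\sum_ag_a\|$ is at most $C_p\sqrt Nx_j+Nx_j^2$. The conditional $L^p$ norm of $\Pi$ is at most $N^2x_j^2$. Lemma 5 therefore gives

$$x_{j+h}\le\big(C_p\theta^hd_1^{\,h/2}+C_{p,h}\,x_j\big)x_j .$$

Choose $h$ such that $C_p(d_1/D)^{h/2}\le1/2$. Then $x_{j+h}\le\rho^{h/2}x_j$ for all large $j$, and the lemma follows. □

## References

[1] V. Bapst, A. Coja-Oghlan and C. Efthymiou. Planting colourings silently. *Combinatorics, Probability and Computing* 26, 2017. arXiv:1411.0610.

[2] C. Efthymiou. Broadcasting colourings on trees. A combinatorial view. arXiv:1206.3538, 2012.

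[3] C. Efthymiou. A simple algorithm for random colouring $G(n,d/n)$ using $(2+\epsilon)d$ colours. *SODA*, 2012.

[4] C. Efthymiou. A simple algorithm for sampling colourings of $G(n,d/n)$ up to Gibbs uniqueness threshold. *SIAM Journal on Computing* 45, 2016. arXiv:1609.05934.

[5] W. Feng, N. K. Vishnoi and Y. Yin. Dynamic sampling from graphical models. *STOC*, 2019.

[6] A. Galanis, D. Štefankovič and X. Zhang. Simulated annealing and non-reconstruction for general spin systems on random regular graphs. arXiv:2612.35408, 2026.

[7] A. Galanis and X. Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185, 2026.

[8] A. Galanis and X. Zhang. Sampling independent sets on random regular graphs throughout non-reconstruction. arXiv:2612.25081, 2026.

[9] Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Communications in Mathematical Physics* 404, 2023.

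[10] E. Mossel and Y. Peres. Information flow on trees. *Annals of Applied Probability* 13, 2003.

[11] A. Sly. Reconstruction of random colourings. *Communications in Mathematical Physics* 288, 2009.
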